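# Sharp lower bounds for capital injection under dividend restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The owner of an insurance company pays dividends, may inject capital at a proportional cost, and may accept bankruptcy. The uncontrolled surplus is a Wiener process with positive drift. A regulator bans or taxes dividends by a fixed rule that depends only on the surplus directly before and after each payment. We ask how small the long-run rate of capital injection at zero surplus can be made while the owner remains willing to prevent bankruptcy. (i) No such rule does better than a floor on the post-dividend surplus, placed at the threshold of Lindensjö and Lindskog. (ii) A rule that never treats a larger payment worse than a smaller one from the same surplus cannot halve the rate given by the best flat dividend tax. The constant one half is optimal. (iii) If the rule in (ii) levies no tax, the best rate is of order $\alpha/\log(1/\alpha)$ as the discount rate $\alpha$ tends to zero, whereas the rate in (i) is smaller than any power of $\alpha$. We also solve the owner's problem for a barrier that is checked only before the payment. It can then be optimal to inject capital solely in order to pass the check.

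## 1 Introduction

Dividend restrictions are meant to keep capital inside insurance companies. They also make a company less valuable to its owner, who is the one expected to supply new capital in distress. A regulator who relies on the owner for this has limited room to act.

Løkka and Zervos [10] showed that, for a Wiener process with drift, an unregulated owner either always rescues the company at zero surplus or never does. Lindensjö and Lindskog [8] added a *dividend payout barrier*, below which dividends are forbidden. For low injection costs they found a threshold $\hat b$ such that rescue is optimal exactly when the barrier is at most $\hat b$. They suggested other types of regulation as a topic for research.

This raises two questions. Can another restriction give a safer company than the barrier $\hat b$ without losing the owner's support? And which feature of the barrier makes it effective?

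The present paper answers both questions, in the model of [8], for all upper semicontinuous rules of bans, taxes and fees that depend only on the surplus before and after a payment. Safety is measured by the long-run rate at which an optimizing owner injects capital at zero surplus. We prove that $\hat b$ cannot be improved upon, provided the barrier applies to the surplus *after* the payment. We then prove two asymptotically sharp lower bounds for rules that do not discourage large payments. For a small discount rate these bounds are far above the rate given by $\hat b$.

The distinction matters for [8] itself. Its admissibility condition checks the surplus before the payment, while its proof uses the check after the payment (Remark 2.3). We solve the problem with the former condition. A binding barrier then lowers the capital retained after a dividend, and the rescue threshold tends to infinity as the injection surcharge tends to zero.

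Section 1.1 reviews related work and Section 2 states the main problem. Section 3 solves two problems for the owner. These lead in Section 4 to the main result, Theorem 4.1. Section 5 concludes, and two lemmas are proved in the appendix.

### 1.1 Previous literature

The problems with absorption and with compulsory injection go back to [16]. Solvency constraints on dividends were introduced in [13]. They are combined with fixed transaction costs in [3], with an asset and liability model in [1], and with a liquidation intensity in [2]. Both [1] and [2] constrain the post-dividend surplus. The alternative of [10] is extended to bounded dividend rates in [12, 15]. Dividend taxes and bans under changing macroeconomic conditions are studied in [5]. These papers treat particular families of restrictions. To our knowledge, bounds that hold over all rules of the kind considered here are new.

Capital injections are used as a measure of risk in [4] and are constrained in [7]. Injection at positive surplus occurs in [17], where the reason is that financing conditions change over time.

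We borrow three ideas. The verification argument is that of [8, 10, 16]. The description of lump sum dividends through chords of a solution to the generator equation comes from problems with fixed costs [6, 9]. The comparison of a density with its mirror image in Lemma 6.1 is a classical device in the study of skewness [11].

## 2 Problem formulation and preliminaries

Let $W$ be a Wiener process on a filtered probability space satisfying the usual conditions. Fix $\mu,\sigma,\alpha>0$ and $k>1$. The surplus and the bankruptcy time are
$$X_t=x+\mu t+\sigma W_t+C_t-D_t,\qquad \tau:=\inf\{t\ge0:X_t<0\},$$
where $x\ge 0$. The accumulated injections $C$ and dividends $D$ are adapted, non-decreasing and left-continuous, with $C_0=D_0=0$. An injection precedes a simultaneous dividend. Thus the surplus is $Y_t:=X_t+C_{t+}-C_t$ before the dividend at time $t$, and $X_{t+}$ after it.

**Definition 2.1.** Let $\mathbb T:=\{(y,z):0\le z\le y\}$. A *dividend rule* is an upper semicontinuous function $\theta:\mathbb T\to[0,1]$ that is not identically zero. We set $\theta=0$ outside $\mathbb T$. A strategy $(C,D)$ is *admissible* if
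$$\int_{[0,\tau]}I_{\{\theta(Y_t,X_{t+})=0\}}\,dD_t=0\quad\text{a.s.}$$
The rule is *uncapped* if $z\mapsto\theta(y,z)$ is non-increasing on $[0,y]$ for every $y$. It is *untaxed* if it takes only the values $0$ and $1$.

The owner receives the fraction $\theta(y,z)$ of a payment that takes the surplus from $y$ to $z$, and the value $0$ means a ban. The diagonal governs continuous payments. The owner's value function is
$$V(x;\theta):=\sup_{(C,D)}\mathbb E_x\Big(\limsup_{t\to\infty}\Pi_t\Big),\qquad \Pi_t:=\int_{[0,t\wedge\tau]}e^{-\alpha s}\big(\theta(Y_s,X_{s+})\,dD_s-k\,dC_s\big),$$
with the supremum taken over admissible strategies. Examples of rules are:

- the post-dividend barrier $\theta^{\rm post}_b:=I_{\{z\ge b\}}$, with $b>0$;
- the pre-dividend barrier $\theta^{\rm pre}_b:=I_{\{y\ge b\}}$;
- a flat tax $\theta\equiv\lambda$, or a surplus-dependent tax $\theta=\lambda(y)$;
- a fixed fee $K>0$ per payment, $\theta=(1-K/(y-z))^+$, with $\theta=0$ on the diagonal.

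All but the first are uncapped.

**Definition 2.2.** A rule *preserves rescue* if, for $x=0$, some optimal strategy has $\tau=\infty$ a.s. Its *rescue rate* is then
$$\rho(\theta):=\inf\ \liminf_{t\to\infty}\frac1t\,\mathbb E_0\int_{[0,t]}I_{\{X_s=0\}}\,dC_s,$$
where the infimum is over all such optimal strategies.

The main problem is to determine how small $\rho(\theta)$ can be.

**Remark 2.3.** Condition (2.3) of [8] requires $X_t\ge b$ when a dividend is paid, with $X$ left-continuous. Remark 2.3 of [8] infers that also $X_{t+}\ge b$, but this does not follow for a lump sum paid from above the barrier. For instance, for large $b$ and $x=b$, Theorem 4.1 of [8] gives a value below $1/r_1$, with $r_1$ as below. Paying out the whole surplus at once satisfies (2.3) and gives $b$. The theorem should therefore be read as the solution for $\theta_b^{\rm post}$. All references to [8] are to the arXiv version of February 2019.

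### 2.1 Preliminaries

Let $\mathcal Lg:=\frac12\sigma^2g''+\mu g'-\alpha g$, and let $r_2<0<r_1$ solve $\frac12\sigma^2r^2+\mu r=\alpha$. Put
$$\gamma:=\frac{2\mu}{\sigma^2}=-(r_1+r_2),\qquad N:=-\frac{r_2}{r_1}>1,$$
$$\psi(x):=\frac{e^{r_1x}-e^{r_2x}}{r_1-r_2},\qquad \chi(x):=\frac{r_1e^{r_2x}-r_2e^{r_1x}}{r_1-r_2}.$$
Then $\mathcal L\psi=\mathcal L\chi=0$ and $\chi'=|r_1r_2|\psi$. The function
$$\psi'(x)=\frac{e^{r_1x}+Ne^{r_2x}}{N+1}\tag{2.1}$$
is strictly convex, equals $1$ at $0$, and is minimal at $b^*:=2\log N/(r_1-r_2)$. Define $\bar a>b^*$ by $\psi'(\bar a)=1$, and let $k^*:=1/\psi'(b^*)$. The low-cost condition of [8] is $k\le k^*$. Under it, $\hat b$ is the solution in $[b^*,\bar a)$ of $k\psi'(\hat b)=1$.

For $(y,z)\in\mathbb T$ we write
$$g[y,z]:=\frac{g(y)-g(z)}{y-z}\quad(z<y),\qquad g[y,y]:=g'(y).$$
At a kink, $g'$ means the left derivative.

**Lemma 2.4.** Let $g:[0,\infty)\to[0,\infty)$ be continuous and piecewise $\mathcal C^2$ with finitely many pieces, and suppose $g'$ has no upward jumps. Suppose $0\le g'\le k$, $\mathcal Lg\le0$ on each piece, and $g[y,z]\ge\theta(y,z)$ on $\mathbb T$. Then every admissible strategy has the value
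$$g(x)-\mathbb E_x(A)-\mathbb E_x\Big(\liminf_{t\to\infty}e^{-\alpha(t\wedge\tau)}g(X_{(t\wedge\tau)+})\Big),\tag{2.2}$$
where
$$\begin{aligned}A:={}&\int_0^\tau e^{-\alpha s}(-\mathcal Lg)(X_s)\,ds+\int_{[0,\tau]}e^{-\alpha s}\big(k-g[Y_s,X_s]\big)\,dC_s\\&+\int_{[0,\tau]}e^{-\alpha s}\big(g[Y_s,X_{s+}]-\theta(Y_s,X_{s+})\big)\,dD_s+A^{\rm loc}.\end{aligned}\tag{2.3}$$
Here $A^{\rm loc}\ge0$, and $A^{\rm loc}=0$ if $g\in\mathcal C^1$. In particular, $V(\cdot\,;\theta)\le g$.

*Proof.* Admissibility gives $X_s,Y_s,X_{s+}\ge0$ for $s\le\tau$, and $X_{\tau+}=0$ if $\tau<\infty$. Apply the Meyer–Itô formula [14, Theorem IV.70] to $g(X_{t+})$, and write each jump as
$$g(X_{s+})-g(X_s)=g[Y_s,X_s]\,(C_{s+}-C_s)-g[Y_s,X_{s+}]\,(D_{s+}-D_s).$$
After discounting we obtain
$$\Pi_t+e^{-\alpha(t\wedge\tau)}g(X_{(t\wedge\tau)+})=g(x)+\sigma\int_0^{t\wedge\tau}e^{-\alpha s}g'(X_s)\,dW_s-A_t.$$
Here $A_t$ is (2.3) stopped at $t$, and $A^{\rm loc}$ collects the local time terms from the downward jumps of $g'$. The process $A_t$ is non-decreasing, and the stochastic integral is a martingale bounded in $L^2$. Take the upper limit and then expectations. ∎

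## 3 Two problems for the owner

### 3.1 An arbitrary dividend rule

One family of functions serves for all rules. For $0<p\le\bar p:=k+\mu k/\alpha$, let
$$f_p:=(p\wedge k)\,\psi+(p-k)^+\chi,\qquad F_p(x):=(p-k)^++\int_0^x\big(f_p'(v)\wedge k\big)\,dv.$$
Thus $F_p(0)=0$ for $p\le k$, and $F_p'(0)=k$ for $p\ge k$. The next lemma is proved in the appendix.

**Lemma 3.1.**

(I) For $0<p<\bar p$, the function $f_p'$ is positive, strictly convex and unbounded, and it is minimal at a point $m_p\in(0,b^*]$. There is a unique $a_p>m_p$ with $f_p'(a_p)=k$, and $f_p'<k$ on $(0,a_p)$.

(II) For such $p$ we have $F_p\in\mathcal C^1$ and $F_p=f_p$ on $[0,a_p]$. On $(a_p,\infty)$ we have $F_p'=k$ and $\mathcal LF_p<0$.

(III) For every rule $\theta$ there is a unique $p=p(\theta)\in(0,\bar p)$ such that $F_p[y,z]\ge\theta(y,z)$ on $\mathbb T$ with equality somewhere. It is non-decreasing in $\theta$. The set $\mathcal O$ of *binding pairs*, at which equality holds, is compact, and $z<a_p$ for every $(y,z)\in\mathcal O$.

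**Theorem 3.2.** Let $p=p(\theta)$, $(y,z)\in\mathcal O$ and $u:=y\wedge a_p$. For $0\le x\le y$ we have $V(x;\theta)=F_p(x)$, and the following *$(y,z)$-strategy* is optimal.

- If $z=y$, pay dividends so as to reflect the surplus at $y$. If $z<y$, then whenever the surplus is at least $u$, inject what is needed to reach $y$ and pay out $y-z$.
- If $p>k$, inject capital so as to reflect the surplus at $0$. If $p<k$, inject nothing at $0$. If $p=k$, do either.

The rule preserves rescue if and only if $p\ge k$.

*Proof.* Lemma 2.4 applies with $g=F_p$. If $z<y$ then $z<u$, so the lump sum payments do not accumulate and the strategy is well defined. It is admissible since $\theta(y,z)=F_p[y,z]>0$.

Up to bankruptcy, the surplus lies in $[0,a_p]$ at all positive times. Injections occur only where $F_p'=k$, and dividends only at a binding pair. Hence $A=0$. The last term of (2.2) also vanishes, because the surplus is bounded and $F_p(0)=0$ whenever bankruptcy is possible. This proves optimality, and it shows that rescue is preserved if $p\ge k$.

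Suppose $p<k$ and $x=0$. Every optimal strategy has $A=0$, and $F_p'<k$ on $[0,a_p)$. So no capital is injected while $X_s<a_p$. Thus $X_{0+}=0$, and $X_s\le\mu s+\sigma W_s$ for all sufficiently small $s\le\tau$. This forces $\tau=0$ a.s. ∎

### 3.2 The pre-dividend barrier

Let $p_0$ be the parameter of the rule $\theta\equiv1$, so that $\min f_{p_0}'=1$ and $p_0>1$. By Theorem 3.2, $b_0:=m_{p_0}$ is the unregulated barrier of [10]. A pre-dividend barrier $b\le b_0$ permits the unregulated optimal strategy and so has no effect.

For $0<p<p_0$ we have $\{f_p'\le1\}=[c_p,\bar c_p]$ with $0\le c_p<b_0<\bar c_p<a_p$. The function $w_p(x):=F_p(x)-x$ increases strictly on $[0,c_p]$, decreases strictly on $[c_p,\bar c_p]$, and then increases strictly to infinity. Define $B(p)>\bar c_p$ by
$$w_p(B(p))=w_p(c_p).$$

**Theorem 3.3.** The function $B$ is a decreasing bijection from $(0,p_0)$ onto $(b_0,\infty)$. Moreover:

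(I) For $b=B(p)$ and every $x\ge0$,
$$V(x;\theta_b^{\rm pre})=F_p(x\wedge b)+(x-b)^+.\tag{3.1}$$
The $(b,c_p)$-strategy is optimal, preceded by the payment $x-c_p$ if $x>b$. Reflection at $b$ is not optimal for any $x>0$.

(II) The retained capital $c_p$ is below $b_0$ and non-increasing in $b$. It is zero exactly when $b\ge B(1)$.

(III) Suppose $k<k^*$. Then $\theta_b^{\rm pre}$ preserves rescue exactly when $b\le\tilde b:=B(k)$, and $\tilde b>\hat b$. As $k\downarrow1$, the threshold $\hat b$ stays below $\bar a$, while
$$(k-1)\,\tilde b\to\bar a-\psi(\bar a)>0.$$

*Proof.* Let $b=B(p)$. The shape of $w_p$ gives $F_p[y,z]\ge1$ for $y\ge b$, with equality only at $(b,c_p)$. Hence $p(\theta_b^{\rm pre})=p$.

Conversely, let $b>b_0$ and $p=p(\theta_b^{\rm pre})$. Then $p<p_0$, since $F_{p_0}[y,z]>1$ except at $(b_0,b_0)$. The inequality $F_p[b,c_p]\ge1$ gives $b\ge B(p)$. If $b>B(p)$ there would be no binding pair, so $b=B(p)$. Thus $B$ is the inverse of the non-increasing map $b\mapsto p(\theta_b^{\rm pre})$.

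(I) Let $g$ be the right side of (3.1). Its derivative jumps down at $b$, from $F_p'(b)>1$ to $1$. The function $g(x)-x$ is maximal at every $x\ge b$, so $g[y,z]\ge1$ for $y\ge b$. For $x>b$,
$$\alpha g(x)\ge\alpha f_p(\bar c_p)=\mu+\tfrac12\sigma^2f_p''(\bar c_p)>\mu,$$
so $\mathcal Lg(x)<0$. Lemma 2.4 gives $V\le g$. Theorem 3.2 gives equality for $x\le b$. For $x>b$ the initial payment gives $x-c_p+F_p(c_p)=g(x)$. Reflection at $b$ has $\mathbb E_x(A)>0$ for $x>0$, because $g[b,b]>1$.

(II) This holds because $f_p'$ is non-decreasing in $p$ and $f_p'(0)=p\wedge k$.

(III) Since $\min f_k'=k/k^*<1$, we have $k<p_0$. Also $\bar c_k=\hat b$ and $a_k=\bar a$. Together with Theorem 3.2 this gives the first two claims. As $k\downarrow1$ we have $c_k\to0$, so $w_k(c_k)-w_k(\bar a)\to\bar a-\psi(\bar a)$. The limit is positive because $\psi'<1$ on $(0,\bar a)$. For $k$ near $1$ it follows that $\tilde b>\bar a$ and $(k-1)(\tilde b-\bar a)=w_k(c_k)-w_k(\bar a)$. ∎

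When $b>a_p$, the owner injects $b-a_p$ into a solvent company only to become entitled to a dividend.

**Remark 3.4.** Condition (2.3) of [8] checks $X_t$ rather than $Y_t$, so a simultaneous injection does not count. With the usual convention that a dividend cannot exceed the surplus, the value is still (3.1).

Indeed, that condition is stronger than ours, and the optimal strategy satisfies it if $b\le a_p$. If $b>a_p$, inject up to $b+\varepsilon$, wait until the surplus leaves $(b,b+2\varepsilon)$, and then pay down to $c_p$. For $x\le b$, use (2.2) with $g=F_p$. Before discounting, each such intervention adds to $A$ at most $2(k-1)\varepsilon$ plus a constant times the waiting time, whose mean is $O(\varepsilon^2)$. The expected discounted number of interventions is bounded uniformly in $\varepsilon$, since the surplus must climb from $c_p$ to $a_p$ between them. Hence $\mathbb E_x(A)\to0$. The case $x>b$ follows after the initial payment.

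## 4 Solution to the main problem

Put
$$R(b):=\frac{\mu}{e^{\gamma b}-1}.$$
This is the long-run injection rate of the surplus reflected at $0$ and $b$.

**Theorem 4.1 (Main result).** No rule preserves rescue if $k>k^*$. Suppose $k\le k^*$, and let $\theta$ preserve rescue.

(I) We have
$$\rho(\theta)\ge R(\hat b).$$
The rule $\theta^{\rm post}_{\hat b}$ preserves rescue and attains this bound.

(II) The smallest rescue rate of a flat tax is $R(b^*)$. If $\theta$ is uncapped, then
$$\rho(\theta)>\tfrac12R(b^*).$$
For fixed $\mu,\sigma,k$ and $\varepsilon>0$, and all sufficiently small $\alpha$, some uncapped rule preserves rescue with a rate below $(\frac12+\varepsilon)R(b^*)$.

(III) If $\theta$ is uncapped and untaxed, then
$$\rho(\theta)>\frac{\mu}{kN\big(3+\log(N+1)\big)}.$$
For $\theta=\theta^{\rm pre}_{\tilde b}$ and fixed $\mu,\sigma,k$, the ratio of the two sides tends to $1$ as $\alpha\downarrow0$.

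**Corollary 4.2.** Fix $\mu,\sigma,k$ and let $\alpha\downarrow0$, so that $N\sim2\mu^2/(\alpha\sigma^2)$. The supremum of $\mu/\rho(\theta)$ over rules that preserve rescue behaves as follows.

| Class of rules | $\sup\,\mu/\rho(\theta)$ |
|---|---|
| All | $\exp\big((1+o(1))N\log N\big)$ |
| Uncapped | $(2+o(1))N^2$ |
| Uncapped and untaxed | $(k+o(1))N\log N$ |

**Remark 4.3.** The first row is attained by a post-dividend barrier and the last by a pre-dividend barrier. Moving the check from after the payment to before it thus replaces the best value of $\mu/\rho$, asymptotically, by $k$ times its logarithm.

The proof starts from a formula for $\rho(\theta)$. Optimal strategies need not be unique or Markovian, so the formula has to account for all of them. Let $S(x):=(1-e^{-\gamma x})/\gamma$ and
$$\Lambda(u,z):=\frac1{S[u,z]}=e^{\gamma z}\,\frac{\gamma(u-z)}{1-e^{-\gamma(u-z)}},\qquad \Lambda(z,z)=e^{\gamma z}.$$
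This function is continuous and increasing in both arguments.

**Lemma 4.4.** If $p=p(\theta)\ge k$, then
$$\rho(\theta)=\frac{\mu}{\Lambda_\theta-1},\qquad\text{where }\ \Lambda_\theta:=\max_{(y,z)\in\mathcal O}\Lambda(y\wedge a_p,z).$$

*Proof.* Write $F=F_p$ and $a=a_p$. Since $F'(0)=k$, the pair $(0,0)$ is not binding, so $\Lambda_\theta>1$. Consider any optimal strategy with $x=0$ and $\tau=\infty$. It has $A=0$ in (2.3). By Lemma 3.1, almost surely:

(a) $X_s\le a$ for almost every $s$. By one-sided continuity, $X_s\le a$ and $X_{s+}\le a$ for all $s$.

(b) $(Y_s,X_{s+})\in\mathcal O$ for $dD$-almost every $s$.

(c) For $dC$-almost every $s$, either $X_s=Y_s=0$ or $X_s=a$.

We claim that $X_{s+}<a$ for all $s$. Consider the stopping time $T:=\inf\{s:X_{s+}=a\}$. On $\{T<\infty\}$ we have $X_{T+}=a$. The second coordinates of binding pairs are bounded away from $a$, by compactness. So (b) and right-continuity show that no dividends are paid during some interval after $T$. On that interval,
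$$X_{s+}\ge a+\mu(s-T)+\sigma(W_s-W_T).$$
By the strong Markov property, the right side exceeds $a$ at times arbitrarily close to $T$. This contradicts (a) and proves the claim.

It follows that the continuous part $C^c$ of $C$ grows only at zero surplus. A jump of $C$ starts from $a$ and is accompanied by a dividend. Hence $C_t^c=\int_{[0,t]}I_{\{X_s=0\}}\,dC_s$, and every jump of $X$ goes from $y\wedge a$ to $z$ for some $(y,z)\in\mathcal O$. The continuous part $D^c$ grows only when $(X_s,X_s)\in\mathcal O$.

Let $\phi(x):=\Lambda_\theta S(x)-x$. Then $\frac12\sigma^2\phi''+\mu\phi'=-\mu$, $\phi(0)=0$ and $\phi'(0)=\Lambda_\theta-1$. Itô's formula gives
$$\begin{aligned}(\Lambda_\theta-1)C_t^c={}&\mu t+\phi(X_{t+})-\sigma\int_0^t\phi'(X_s)\,dW_s\\&+\int_0^t\phi'(X_s)\,dD_s^c+\sum_{s\le t}\phi[X_s,X_{s+}]\,(X_s-X_{s+}).\end{aligned}$$
Since $\phi[u,z]=\Lambda_\theta/\Lambda(u,z)-1$, the second line is non-negative. It vanishes for the $(y,z)$-strategy of a maximizing pair. As $X$ is bounded, the lemma follows by taking expectations, dividing by $t$ and letting $t\to\infty$. ∎

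*Proof of Theorem 4.1 and Corollary 4.2.* Let $\theta$ preserve rescue, so that $p=p(\theta)\ge k$. We omit the index $p$ from $f,F,a,m$. Choose a binding pair $(y,z)$ that attains $\Lambda_\theta$, and put $u=y\wedge a$. The slope $F[y,z]$ is a weighted average of $f[u,z]\le k$ and $k$. Therefore
$$f[u,z]\le F[y,z]=\theta(y,z)\le1.\tag{4.1}$$

*Case A: arbitrary rules.* Let $\xi=(u+z)/2$. Since $f'\ge k\psi'$ and $\psi'$ is convex, Jensen's inequality and (4.1) give
$$k\psi'(\xi)\le k\psi[u,z]\le1.$$
Hence $k\le k^*$ and $\xi\le\hat b$. Since $S'$ is convex, we also have $\Lambda(u,z)\le e^{\gamma\xi}\le e^{\gamma\hat b}$. Lemma 4.4 gives the bound in (I).

For $z\ge\hat b$ we have $F_k[y,z]\ge1$, with equality at $(\hat b,\hat b)$. Thus $p(\theta_{\hat b}^{\rm post})=k$, and this rule attains the bound.

*Case B: uncapped rules.* For a flat tax the only binding pair is $(m,m)$, so the rate is $R(m)\ge R(b^*)$. The tax $\theta\equiv k/k^*$ has $p=k$ and $m=b^*$, and gives equality.

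For a general uncapped rule we claim that
$$z\le m\qquad\text{and}\qquad F[y,z]\le f'(z).\tag{4.2}$$
This is clear if $z=0$, since $f'(0)=k$. If $z>0$, then for $0\le z'<z$,
$$F[y,z']\ge\theta(y,z')\ge\theta(y,z)=F[y,z].$$
The left side is a weighted average of $F[y,z]$ and $F[z,z']$, with positive weight on the latter. So $F[z,z']\ge F[y,z]$. Letting $z'\uparrow z$ gives the second part of (4.2). If $z>m$, the choice $z'=m$ contradicts $F[z,m]<f'(z)\le F[y,z]$. This proves the claim.

By (4.1) and (4.2), Lemma 6.1 in the appendix applies. It gives
$$\Lambda(u,z)-1<2(e^{\gamma m}-1)\le2(e^{\gamma b^*}-1),$$
which is the bound in (II).

*Case C: uncapped and untaxed rules.* Now $F[y,z]=1$. By (4.1) and (4.2), $f'(m)\le f[u,z]\le1\le f'(z)$. So there is $c\in[z,m]$ with $f'(c)=1$. Since $f'>1$ on $[z,c)$, we have $u\ge c$ and $f[u,c]\le1$. Write
$$f'(c+s)=(1-\eta)e^{r_1s}+\eta e^{r_2s},\qquad v:=r_1(u-c).$$
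Here $0<\eta<1$, by the proof of Lemma 3.1. Observe:

- $k=f'(0)\ge\eta e^{-r_2c}$, so $e^{\gamma c}\le k/\eta$.
- $f''(c)\le0$, so $1/\eta\le N+1$.
- $1\ge f[u,c]\ge(1-\eta)(1+v/2)$, so $v/\eta\le2+v$.
- $k=f'(a)\ge k\psi'(a)$, so (2.1) gives $v\le r_1a\le\log(N+1)$.

Use $\gamma=(N-1)r_1$ and the inequality $\ell/(1-e^{-\ell})\le1+\ell$ for $\ell>0$. This gives
$$\begin{aligned}\Lambda(u,z)\le\Lambda(u,c)&\le\frac k\eta\big(1+(N-1)v\big)\\&\le k(N+1)+k(N-1)(2+v)\\&\le kN\big(3+\log(N+1)\big).\end{aligned}$$
The bound in (III) follows from Lemma 4.4.

*The limit $\alpha\downarrow0$.* Fix $\mu,\sigma,k$. Then $r_1\sim\alpha/\mu$, $r_2\to-\gamma$, $b^*\to\infty$ and $r_1b^*\to0$. By (2.1), locally uniformly in $x$ and $s$,
$$\psi'(x)\to e^{-\gamma x},\qquad\psi'(b^*+s)\to0.\tag{4.3}$$
In particular $k<k^*$ for small $\alpha$. From $k\psi'(\hat b)=1$ and $\hat b\ge b^*$ we get $e^{r_1\hat b}\sim N/k$. Hence
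$$\gamma\hat b\sim N\log N,\qquad e^{\gamma b^*}=N^{2(N-1)/(N+1)}\sim N^2.\tag{4.4}$$

*Sharpness in (II).* The function
$$Q(v):=\frac{2(e^v-1-v)}{v^2}=2\int_0^1(1-s)e^{vs}\,ds$$
is increasing. Fix $L>0$ and define $z<b^*$ and $d$ by
$$e^{(r_1-r_2)(z-b^*)}=\frac{Q(r_2L)}{Q(r_1L)},\qquad d:=z+L.$$
Substitution shows that $\psi[d,z]=\psi'(z)$. As $\alpha\downarrow0$ we have $e^{\gamma(z-b^*)}\to Q(-\gamma L)$. By (4.3), for small $\alpha$ we therefore have $z>0$, $d<\bar a$ and $\lambda:=k\psi'(z)\le1$.

Consider the uncapped rule $\lambda\theta_d^{\rm pre}$. The function $F_k(x)-\lambda x$ increases on $[0,z]$, then decreases, and then increases. It takes the same value at $z$ and $d$. Hence $F_k[y,z']\ge\lambda$ whenever $y\ge d$, with equality at $(d,z)$. So the rule has $p=k$ and preserves rescue. Moreover,
$$\frac{\Lambda(d,z)-1}{e^{\gamma b^*}-1}\to\frac{\gamma L\,Q(-\gamma L)}{1-e^{-\gamma L}}=\frac{2}{1-e^{-\gamma L}}-\frac2{\gamma L}.$$
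The right side tends to $2$ as $L\to\infty$. With Lemma 4.4, this completes (II).

*Sharpness in (III).* The rule $\theta_{\tilde b}^{\rm pre}$ has the binding pair $(\tilde b,c_k)$, and $u=\tilde b\wedge\bar a\ge\hat b$. By (4.3), $e^{\gamma c_k}\to k$. Thus
$$\Lambda(u,c_k)\ge e^{\gamma c_k}\,\gamma(\hat b-c_k)\sim kN\log N,$$
which matches the bound from Case C. The corollary now follows from (4.4). ∎

### 4.1 Numerical illustration

We use the parameters of [8]: $\mu=0.04$, $\sigma^2=0.15$, $\alpha=0.05$ and $k=1.01$. All figures are rounded.

| Rule | Surplus that triggers a dividend | Surplus after it | $\rho$ |
|---|---|---|---|
| No regulation | 0.17 | 0.17 | 0.42 |
| Best flat tax, $\lambda=0.83$ | 0.75 | 0.75 | 0.082 |
| Pre-dividend barrier $\tilde b=19.7$ | 1.61 | 0.02 | 0.080 |
| Post-dividend barrier $\hat b=1.58$ | 1.58 | 1.58 | 0.030 |

In the third row, the owner waits until the surplus is $1.61$, raises it momentarily to $19.7$, and pays out almost everything. This barrier is about twelve times as high as the one in the last row, yet the rescue rate is more than twice as large.

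## 5 Conclusions and future research

Among rules that depend only on the surplus before and after a payment, the threshold $\hat b$ of [8] gives the smallest rescue rate compatible with voluntary rescue. No combination of bans, taxes and fees improves on it.

For a small discount rate, almost all of this effect comes from limiting the amount paid out. An uncapped rule can never halve the rate of the best flat tax. A barrier checked only before the payment can be passed with temporary capital.

The results concern a Wiener process with drift, and they do not cover rules that depend on time, on the past, or on the speed of payment. The last restriction is essential: if the dividend rate is bounded by a constant below $\mu$, the surplus drifts to infinity and a different measure of safety is needed. It would be interesting to determine the constant that replaces one half for other diffusions and for processes with jumps.

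## 6 Appendix

**Lemma 6.1.** Let $0<p<\bar p$, $f=f_p$ and $m=m_p$. If $0\le z\le m$, $u\ge z$ and $f[u,z]\le f'(z)$, then
$$\Lambda(u,z)-1<2(e^{\gamma m}-1).$$

*Proof.* If $z=m$, then $u=z$ and the claim follows from $m>0$. Suppose $z<m$. On $[z,\infty)$, the function $f(x)-f(z)-f'(z)(x-z)$ first decreases and then increases to infinity. It has a unique zero $d>z$, and $u\le d$. It therefore suffices to prove
$$\Lambda(d,z)+e^{\gamma z}<2e^{\gamma m}.\tag{6.1}$$

Put $\delta:=(r_1-r_2)/2>\gamma/2$. Since $\mathcal Lf''=0$ and $f''(m)=0$, the function $f''(m+s)$ is a positive multiple of $e^{-\gamma s/2}\sinh(\delta s)$. Let $s_0:=m-z$ and
$$\omega(s):=(d-m-s)^+\,e^{-\gamma s/2}\,I_{\{s\ge-s_0\}}.$$
Taylor's formula gives $\int_z^d(d-x)f''(x)\,dx=0$, that is,
$$\int_0^\infty\big(\omega(s)-\omega(-s)\big)\sinh(\delta s)\,ds=0.$$
As $\omega$ is non-increasing on $[-s_0,\infty)$, the difference $\omega(s)-\omega(-s)$ is non-positive for $0<s\le s_0$. It is non-negative for $s>s_0$.

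The ratio $h(s):=\sinh(\gamma s/2)/\sinh(\delta s)$ decreases on $(0,\infty)$, because $v\coth v$ increases there. Consequently,
$$\int_{\mathbb R}\omega(s)\sinh(\gamma s/2)\,ds=\int_0^\infty\big(\omega(s)-\omega(-s)\big)\big(h(s)-h(s_0)\big)\sinh(\delta s)\,ds\le0.$$
In the original variable this reads
$$\int_z^d(d-x)\big(1-e^{-\gamma(x-m)}\big)\,dx\le0.$$
Put $\ell:=\gamma(d-z)$ and $q:=1-e^{-\ell}$. Evaluating the integral gives $e^{\gamma(z-m)}\le2(\ell-q)/\ell^2$. Hence
$$\Lambda(d,z)+e^{\gamma z}=e^{\gamma z}\,\frac{\ell+q}{q}\le2e^{\gamma m}\,\frac{\ell^2-q^2}{\ell^2q}.$$
The last fraction is below $1$ exactly when $\ell^2e^{-\ell}<q^2$, which is the inequality $\ell<2\sinh(\ell/2)$. This proves (6.1). ∎

**Proof of Lemma 3.1.** *(I).* Write $f_p(x)=\kappa_1e^{r_1x}-\kappa_2e^{r_2x}$. The definition gives $\kappa_1>0$, and
$$\tfrac12\sigma^2f_p''(0)=\alpha(p-k)^+-\mu(p\wedge k)\le0,$$
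with strict inequality for $p<\bar p$. Hence $\kappa_2>0$, so $f_p'$ is a positive combination of $e^{r_1x}$ and $e^{r_2x}$. It is minimal at
$$m_p=b^*-\frac{\log(\kappa_1/\kappa_2)}{r_1-r_2}.$$
We have $m_p>0$ for $p<\bar p$, and $m_p\le b^*$ because $\kappa_1-\kappa_2=f_p(0)\ge0$. The statements about $a_p$ follow from strict convexity and $f_p'(0)\le k$.

*(II).* Only the last assertion needs an argument. For $x>a_p$,
$$\mathcal LF_p(x)<\mu k-\alpha f_p(a_p)=-\tfrac12\sigma^2f_p''(a_p)<0.$$

*(III).* The quantity $F_p[y,z]$ is the average of $f_p'\wedge k$ over $[z,y]$. It is continuous in $(p,y,z)$ and non-decreasing in $p$, strictly so while it is below $k$. It tends to $0$ as $p\downarrow0$. It equals $k$ at $p=\bar p$, because $m_{\bar p}=0$.

So, where $\theta(y,z)>0$, the equation $F_p[y,z]=\theta(y,z)$ has a unique solution $p=P(y,z)\in(0,\bar p)$. Set $P=0$ elsewhere. For $0<p<\bar p$ the set
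$$\{P\ge p\}=\{(y,z)\in\mathbb T:F_p[y,z]\le\theta(y,z)\}$$
is closed, by upper semicontinuity. It is also bounded, since $F_p[y,z]\ge k(1-a_p/y)>1$ when $y>ka_p/(k-1)$.

Thus $P$ attains a positive maximum on a compact set. This maximum is the unique number with the property required of $p(\theta)$, and it is non-decreasing in $\theta$. Finally, a binding pair has $F_p[y,z]\le1<k$, which forces $z<a_p$. ∎
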